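\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ave}{\operatorname*{ave}}

\title{Polygenic Signal Detection with Hidden Hardy--Weinberg Strata:\\
A Distribution-Free Test and the Minimax Rate\\ for a Fixed Number of Ancestry Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Polygenic tests add up small associations over many variants, so they also add up the bias caused by unobserved population structure. We determine how much signal is needed when the null hypothesis allows arbitrary hidden strata. We assume unrelated individuals, Hardy--Weinberg equilibrium within strata, and haplotypes phased within blocks of linkage disequilibrium. We construct a repeated sample splitting test that is valid in finite samples for any strata, any linkage disequilibrium and any trait distribution. Consider alternatives with a fixed number $q$ of ancestry axes, of arbitrary strength, that satisfy a fourth moment condition. With $n$ individuals, $J$ variants and level $e^{-L}$, where $1\le L\le\min(n,J)^{1/2}$, the test detects a squared signal orthogonal to these axes of order
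\[
(J/n)^{1/2}\max\big\{(L/n)^{1/(4q+4)},\,(L/J)^{1/(4q+2)}\big\}.
\]
It runs in polynomial time and does not use $q$. Whenever this rate is below one, no valid test improves on it by more than a constant factor, even for binary alleles and a binary trait. At a fixed level, a small fixed signal therefore needs a sample of order $J^{(2q+2)/(2q+3)}$. This exceeds the order $J^{1/2}$ needed without stratification, but is below the order $J$ at which principal components reveal ancestry axes of comparable strength.
\\[0.4cm]
{\it Keywords}: Adaptive; Hidden confounding; Minimax testing; Polygenic risk score; Population stratification; Sample splitting.

\section{Introduction}\label{intro}

A polygenic test asks whether a large set of variants affects a trait when no single variant is significant. The polygenic risk score test of the \citet{ISC2009} learns weights in one part of the sample and tests the weighted score in the other. \citet{Guo2016} and \citet{Wu2019} developed full-sample tests for high dimensional generalized linear models. \citet{Zhao2020} combined learned weights, quadratic score statistics and repeated sample splitting into a stable and adaptive test.

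These methods require every confounder to be among the observed covariates. \citet{Zhao2020} left the effect of estimating the nuisance parameters open, expecting it to be harmless when they are estimated accurately. The main confounder in genetics, however, is ancestry, which is not observed. It is usually replaced by principal components of the genotypes, and these miss any axis of variation whose strength is below $(J/n)^{1/2}$ \citep{Patterson2006}. Residual stratification has produced spurious polygenic findings \citep{Berg2019,Sohail2019}; see also \citet{Blanc2024} and \citet{Veller2024}.

Existing remedies need more data or a model for the confounding. \citet{Bates2020} obtain exact tests from parental genotypes. \citet{Song2015} estimate individual allele frequencies. \citet{Guo2022} and \citet{Wang2025} assume sparse effects and confounders that affect many predictors. \citet{Janzing2018} and \citet{Rendsburg2022} estimate the strength of confounding under rotationally invariant coefficients, with at least as many observations as predictors. We know of no earlier result that gives the sample size needed to distinguish a polygenic effect from unrestricted stratification in unrelated individuals.

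We answer this question by scoring the two haplotypes of each individual separately. Suppose that Hardy--Weinberg equilibrium holds within strata. Then stratification alone makes the two scores nonnegatively correlated given the trait, whereas an additive genetic effect pushes this correlation downwards. These are the classical effects of \citet{Wahlund1928} and \citet{Bulmer1971}. Related correlations have been used to map disease loci \citep{Nielsen1998}, to measure assortative mating \citep{Yengo2018} and to detect heterogeneity among cases \citep{Yuan2020}. Sample splitting turns the sign restriction into a finite-sample test for any method of learning weights. For this step we use a betting statistic, as in \citet{Shekhar2024}, and average it over splits, as in \citet{Wasserman2020}.

Our main contribution is the exact order of the detectable signal, for a fixed number of ancestry axes under the alternative and under a fourth moment condition. The upper bound requires weights that cancel ancestry axes too weak to be estimated. The lower bound requires a comparison of two models that can both be easy to distinguish from pure noise. The closest mathematical work is that of \citet{Kong2018}. They estimated explained variance from fewer observations than predictors, using polynomials in an unknown covariance matrix, but did not consider confounding. Exponents of a similar form arise from moment matching in finite mixtures \citep{Heinrich2018,WuYang2020}.

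Section~\ref{method} formulates the problem, describes the test and states three theorems. Section~\ref{discussion} discusses their scope. All proofs are in the Supplementary Material, which follows the discussion.

\section{Methods}\label{method}

\subsection{Notations}

For individual $i=1,\ldots,n$, let $y_i\in\R$ be the trait and let $H_i,H_i'\in\R^J$ be the two haplotypes at $J$ variants. The genotype is $H_i+H_i'$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\col(A)$ for the column space of $A$, and $\ave_{i\in F}$ for an average over a set $F$.

The null hypothesis is that all association is due to stratification:
\begin{quote}
$H_0$: there is an unobserved random element $U$ such that, given $U$ and $y_1,\ldots,y_n$, the $2n$ haplotypes are independent, and $H_i$ and $H_i'$ have the same distribution for each $i$.
\end{quote}
In the usual example, $U=(U_1,\ldots,U_n)$ records ancestry and environment. Both haplotypes of individual $i$ are drawn independently from the gene pool of stratum $U_i$, and the traits depend on $U$ but not otherwise on the haplotypes. The strata may be discrete or continuous and of any dimension. Allele frequencies and linkage disequilibrium may vary freely among them. The traits may be dependent, and individuals may be sampled on their trait values.

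Phase is needed only within blocks that are independent given the stratum. Exchanging the two haplotypes of such a block does not change their joint distribution, so they can be assigned to $H_i$ and $H_i'$ at random. For variants in linkage equilibrium within strata, unphased genotypes suffice.

\subsection{The classical polygenic risk score under hidden stratification}\label{classical}

Suppose that individuals are independent copies of $(H,H',y)$ with $E(y^2)=1$, and let $c=E(Hy)=E(H'y)$. For centred data, the classical score test looks for a nonzero value of $w^Tc$, where $w$ is a vector of learned weights. The quadratic tests of \citet{Zhao2020} look for a nonzero weighted sum of the $c_j^2$. Neither quantity need vanish under $H_0$, and splitting the sample does not change this.

Consider instead the linear model $y=\beta^T(H+H')+\psi(U)+\epsilon$, with independent centred noise $\epsilon$. Let $H$ and $H'$ be independent and identically distributed given $U$, with mean $\mu(U)$. Put $\Sigma_0=E\{\mathrm{cov}(H\mid U)\}$. The matrix
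\[
A=E(HH'^T)=E\{\mu(U)\mu(U)^T\}
\]
describes ancestry and contains no contribution from linkage disequilibrium within strata. We call its eigenvectors with positive eigenvalues the \emph{ancestry axes}, and the eigenvalues their strengths. The vector $c$ equals $\Sigma_0\beta$ plus a vector in $\col(A)$. We therefore measure the signal by
\begin{equation}\label{signal}
h^2=|c_0|^2,\qquad c_0=\text{the projection of $c$ onto }\col(A)^\perp .
\end{equation}
When $\Sigma_0=I$, the quantity $2h^2$ is the heritability due to the part of $\beta$ orthogonal to the ancestry axes.

For weights $w\in\R^J$ and a slope $t\in\R$, the expectation of $(w^TH-ty)(w^TH'-ty)$ is
\begin{equation}\label{Q}
Q(w,t)=w^TAw-2t\,c^Tw+t^2 .
\end{equation}
Under $H_0$ the two factors are conditionally independent with equal means, so $Q\ge0$. On the other hand, $Q(c_0,h^2)=-h^4$. The task for the training sample is thus to find $(w,t)$ with $Q(w,t)<0$.

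\subsection{An adaptive procedure for polygenic signal detection}\label{procedure}

Split the individuals, independently of the data, into a training set $D_1$ and a testing set $D_2$. From $D_1$ and any external randomness, construct a function $f:\R^J\times\R\to[-1,1]$, and define
\begin{equation}\label{Tf}
T(f)=\prod_{i\in D_2}\{1-f(H_i,y_i)f(H_i',y_i)\}.
\end{equation}
Any construction of $f$ will give a valid test. We now give one that is also rate optimal.

Fix a level $\alpha$ and put $L=\log(1/\alpha)$. For an integer $d\ge1$ with $2^{d+2}\le n$, draw at random disjoint folds $F_0,\ldots,F_{d+3}$, each of size $\lfloor n/(d+4)\rfloor\ge d$. The last fold is the testing set.

\emph{Candidate weights.} Compute
\[
\hat c=\ave_{i\in F_0}H_iy_i,\qquad \hat A_k=\ave_{i\in F_k}H_iH_i'^T\quad(k=1,\ldots,d).
\]
Take the haplotypes $H_i$ of $d$ individuals in $F_{d+1}$, add an independent $N(0,I)$ vector to each, and call the results $g_1,\ldots,g_d$. Define the subspaces
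\[
W_0=\mathrm{span}(\hat c,g_1,\ldots,g_d),\qquad W_k=W_{k-1}+\hat A_kW_{k-1}\quad(k=1,\ldots,d).
\]
The dimension of $W_d$ is at most $2^d(d+1)$.

\emph{Choice of weights.} Let $(\hat w,\hat t)\in W_d\times\R$ minimize
\begin{equation}\label{tune}
\ave_{i\in F_{d+2}}(w^TH_i-ty_i)(w^TH_i'-ty_i)
\quad\text{subject to}\quad |w|^2+t^2+\ave_{i\in F_{d+2}}(w^TH_i)^2=1 .
\end{equation}
This is a generalized eigenvalue problem.

\emph{Testing.} Let $f(H,y)$ be $(L/n)^{1/4}(\hat w^TH-\hat ty)$ clipped to $[-1/2,1/2]$. Let $T_d$ be the statistic (\ref{Tf}) with $D_2=F_{d+3}$.

Following \citet{Zhao2020}, we combine over a tuning parameter and over $m\ge1$ repeated splits. With $T_{d,s}$ denoting the $s$th repetition of $T_d$, put
\begin{equation}\label{T}
T=\frac1m\sum_{s=1}^m\ \sum_{d\ge1:\,2^{d+2}\le n}2^{-d}\,T_{d,s},
\end{equation}
and reject $H_0$ when $T\ge1/\alpha$. The computation is polynomial in $n$, $J$ and $m$.

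\subsection{Validity and optimality of $T$}\label{theory}

\begin{theorem}\label{thm1}
Under $H_0$, $E\{T(f)\}\le1$ for every $n$, every $J$ and every construction of $f$ from the training set. Consequently $pr(T\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every $m$.
\end{theorem}

The next two assumptions describe the alternatives and play no part in validity. Fix an integer $q\ge0$ and a constant $\kappa\ge3$.

\begin{assumption}\label{asm1}
The individuals are independent copies of $(H,H',y)$. The pairs $(H,y)$ and $(H',y)$ have the same distribution, and $E(y^2)=1$. There is a positive semidefinite matrix $A$ of rank at most $q$ with $\|E(HH'^T)-A\|\le\kappa n^{-1/2}$.
\end{assumption}

\begin{assumption}\label{asm2}
$E(y^4)\le\kappa^2$, and $E(w^TH)^4\le\kappa^2\{w^T(I+A)w\}^2$ for all $w\in\R^J$.
\end{assumption}

Let $\mathcal A_q(\rho)$ be the set of distributions that satisfy both assumptions with some $A$ for which the signal (\ref{signal}) has $h^2\ge\rho$.

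The strengths of the ancestry axes are not bounded above or below. Linkage disequilibrium is unknown, although Assumption~\ref{asm2} bounds its eigenvalues away from the ancestry axes. No link function or regression model is assumed. If the haplotypes are not centred, their mean counts as one axis. Taking differences within disjoint pairs of individuals removes this axis and preserves $H_0$.

Define
\begin{equation}\label{rate}
\rho_q=\Big(\frac Jn\Big)^{1/2}\max\Big\{\Big(\frac Ln\Big)^{1/(4q+4)},\ \Big(\frac LJ\Big)^{1/(4q+2)}\Big\}.
\end{equation}

\begin{theorem}\label{thm2}
For every $\delta\in(0,1)$ there are constants $K$ and $n_0$, depending only on $(q,\kappa,\delta)$, such that, if $n\ge n_0$ and $1\le L\le\min(n,J)$, then for every $m\ge1$
\[
\inf_{P\in\mathcal A_q(K\rho_q)}P(T\ge1/\alpha)\ge1-\delta .
\]
\end{theorem}

The test uses neither $q$ nor $\kappa$. The next theorem shows that no valid test has a better rate, even if it is given $q$ and unlimited computation.

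\begin{theorem}\label{thm3}
For every $\delta\in(0,1)$ there are constants $k_0>0$ and $n_0$, depending only on $(q,\delta)$, with the following property. If $n,J\ge n_0$ and $1\le L\le\min(n,J)^{1/2}$, then every test of level $\alpha$ under $H_0$ has power at most $\alpha+\delta$ at some $P\in\mathcal A_q(k_0\min\{1,\rho_q\})$.

This remains true if both hypotheses are restricted to Gaussian distributions, or if both are restricted to alleles and traits with values $\pm1$. In either case the level need only hold at null distributions with $q+1$ latent ancestry coordinates and no linkage disequilibrium within strata.
\end{theorem}

Fix $\alpha$ and a small value of $h^2$, and let $J\to\infty$. By Theorems~\ref{thm2} and~\ref{thm3}, the necessary and sufficient sample size is of order
\[
J^{(2q+2)/(2q+3)},\qquad\text{that is, } J^{2/3},\ J^{4/5},\ J^{6/7},\ldots\quad\text{for } q=0,1,2,\ldots
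\]
Without confounding the order is $J^{1/2}$ \citep{Ingster2010}. Thus ruling out stratification has a polynomial cost even when the population has none, which is the case $q=0$. For each fixed $q$, however, the required sample is polynomially smaller than $J$. The test then succeeds although ancestry axes of constant strength are far below the threshold $(J/n)^{1/2}$ for principal components. Theorem~\ref{thm3} also shows that guarding against $q+1$ Gaussian factors is as hard, up to constants, as guarding against all of $H_0$.

The exponent has a simple heuristic explanation. The estimate $\hat c$ carries noise of squared length $J/n$. Multiplying by $I-\hat A_k/\theta$ removes an axis of strength $\theta$ without estimating it, but multiplies the squared noise by about $1+J/(n\theta^2)$. Axes much weaker than $h^2$ can be ignored, so the worst case has $q$ axes of strength about $h^2$. The value $Q\approx-h^4$ is then detectable when
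\[
h^4\gtrsim(L/n)^{1/2}\,(h^2+J/n)\,\{1+J/(nh^4)\}^{q},
\]
which gives (\ref{rate}).

\section{Discussion}\label{discussion}

In the classical polygenic test, sample splitting removes the bias from choosing weights. Here it also lets the training sample search for a score whose behaviour stratification cannot explain. Theorem~\ref{thm1} permits any search, including the variable screening of \citet{Zhao2020}, external weights and nonlinear scores. If screening on a separate fold retains $J_2$ variants, Theorem~\ref{thm2} applies conditionally, with $J_2$ in place of $J$ and with the signal computed on those variants. We have not determined the optimal rate for sparse effects.

Some restriction like Hardy--Weinberg equilibrium within strata is unavoidable. If $H_i$ and $H_i'$ could have different conditional distributions, taking $U$ to be the haplotypes themselves would make every distribution null. The restriction can fail through mating between different strata, selection on genotype, or errors in genotyping or phasing. Close relatives violate the independence in $H_0$. A rejection may also reflect linked variants that were not typed, or indirect effects of parental genotypes.

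Our results are theoretical, and we report no simulations or data analysis. The constants depend on $q$ and have not been optimized. A practical implementation would probably use the training sample more economically, which Theorem~\ref{thm1} allows.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, put
\[
\eta=(J/n)^{1/2},\qquad\sigma=(L/n)^{1/2},\qquad\tau=\rho_q/\eta .
\]
When $L\le\min(n,J)$, definition (\ref{rate}) gives
\begin{equation}\label{tau}
\tau\le1,\qquad\tau^{2q+2}\ge\sigma,\qquad\eta\,\tau^{2q+1}\ge\sigma,
\end{equation}
with equality in at least one of the last two inequalities.

\subsection*{S1\quad Proof of Theorem~\ref{thm1}}

Condition on $U$, all the traits, the split, the training haplotypes and the external randomness. Then $f$ is fixed and the testing haplotypes are independent. The variables $f(H_i,y_i)$ and $f(H_i',y_i)$ have a common conditional mean $\bar f_i\in[-1,1]$. The conditional expectation of $T(f)$ is therefore $\prod_{i\in D_2}(1-\bar f_i^2)\le1$. Each $T_{d,s}$ is nonnegative and the weights in (\ref{T}) sum to at most one, so Markov's inequality gives the level. \qed

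\subsection*{S2\quad Proof of Theorem~\ref{thm2}}

Let $P\in\mathcal A_q(K\rho_q)$ with $K\ge\kappa$. Below, $C$ denotes positive constants that depend only on $(q,\kappa,\delta)$ and not on $K$, and $n$ exceeds such a constant. Call an event \emph{likely} if its probability, given the folds already used, is at least $1-\delta/(2q+8)$. We use at most $q+4$ likely events.

Put $\Omega=I+A$ and $N(w)^2=w^T\Omega w$, and define $Q$ by (\ref{Q}) with the matrix $A$ of Assumption~\ref{asm1}. By the Cauchy--Schwarz inequality, $E(w^TH)^2\ge E\{(w^TH)(w^TH')\}$. The assumptions therefore give
\begin{equation}\label{basic}
w^TAw-\kappa n^{-1/2}|w|^2\le E(w^TH)^2\le\kappa N(w)^2,\qquad(c^Tw)^2\le\kappa N(w)^2 .
\end{equation}

\emph{Step 1: a target direction.}
The function $a(\lambda)=c^T(A+\lambda I)^{-1}c$ is continuous and decreasing on $(0,\infty)$. It satisfies $a(\lambda)\ge h^2/\lambda$, and $a(1)\le\kappa$ by (\ref{basic}). If $a(1)\ge1$, take $\lambda=1$. Otherwise take $\lambda\in(0,1)$ with $a(\lambda)=1$. In both cases, writing $a=a(\lambda)$,
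\[
1\le a\le\kappa,\qquad\rho_q\le h^2/\kappa\le\lambda\le1 .
\]
Let $w^*=\lambda(A+\lambda I)^{-1}c$. Its projection onto $\col(A)^\perp$ is $c_0$, so $|w^*|^2\ge h^2$. Also $c^Tw^*=\lambda a$ and $w^{*T}(A+\lambda I)w^*=\lambda^2a$. Since $\Omega\preceq\lambda^{-1}(A+\lambda I)$, we obtain
\begin{equation}\label{target}
Q(w^*,\lambda)=-\lambda|w^*|^2-\lambda^2(a-1)\le-\lambda h^2,\qquad N(w^*)^2\le\kappa\lambda .
\end{equation}

\emph{Step 2: a recursion for the target.}
Let $\theta_1\ge\cdots\ge\theta_p>0$ be the positive eigenvalues of $A$, where $p\le q$, and put $\theta_{p+1}=0$. Define
\[
u_0=c,\qquad u_k=\frac{(\theta_kI-A)u_{k-1}}{\theta_k+\lambda}\quad(k=1,\ldots,p).
\]
Then $u_{k-1}-u_k=(A+\lambda I)u_{k-1}/(\theta_k+\lambda)$ and $Au_p=0$. Summing over $k$ gives
\begin{equation}\label{newton}
w^*=\sum_{k=0}^p\frac{\lambda}{\theta_{k+1}+\lambda}\,u_k .
\end{equation}
In an eigenbasis of $A$, the first $k-1$ coordinates of $u_{k-1}$ vanish. The others belong to eigenvalues at most $\theta_k$, and equal the coordinates of $c$ multiplied by factors in $[0,1]$. Hence $N(u_{k-1})^2\le(1+\theta_k)(\theta_k+\lambda)a$. As $\lambda\le1$,
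\begin{equation}\label{ubound}
N(u_{k-1})^2/(\theta_k+\lambda)^2\le\kappa/\lambda .
\end{equation}

\emph{Step 3: removing noise from the directions that matter.}
Let $S=\col(A)+\mathrm{span}(c)$, and let $\Pi$ be the projection onto $S$. This space has dimension at most $q+1$, contains every $u_k$, and is invariant under $\Omega$. For $w\in S$ and $z\in S^\perp$,
\begin{equation}\label{perp}
Az=0,\qquad Q(w+z,t)=Q(w,t),\qquad N(w+z)^2=N(w)^2+|z|^2 .
\end{equation}
Define $|x|_*^2=|(I-\Pi)x|^2+J|\Omega^{-1/2}\Pi x|^2$. We claim that, for a constant $d\ge q$, the following event is likely:
\begin{equation}\label{cancel}
\text{every $x\in\R^J$ equals $g+z$ with } g\in\mathrm{span}(g_1,\ldots,g_d),\ z\in S^\perp,\ |z|^2\le C|x|_*^2 .
\end{equation}

To see this, put $\gamma_i=\Omega^{-1/2}\Pi g_i$. For a unit vector $u\in S$ and $w=\Omega^{-1/2}u$, (\ref{basic}) gives
\[
E(u^T\gamma_i)^2=E(w^TH)^2+|w|^2\ge1/2
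\]
when $n\ge4\kappa^2$. The fourth moment of $u^T\gamma_i$ is bounded in terms of $\kappa$ alone. Apply Chebyshev's inequality to the entries of $d^{-1}\sum_i\gamma_i\gamma_i^T$ in an orthonormal basis of $S$. For a large enough constant $d$, this matrix is at least $I/4$ on $S$, except with arbitrarily small probability. Fix this $d$ from now on. Since $E|(I-\Pi)g_i|^2\le(\kappa+1)J$, it is likely that both this matrix bound and $\sum_i|(I-\Pi)g_i|^2\le CJ$ hold.

Given $x$, we can then choose coefficients $b_i$ with $\sum_ib_i\gamma_i=\Omega^{-1/2}\Pi x$ and $\sum_ib_i^2\le4|\Omega^{-1/2}\Pi x|^2$. The vector $g=\sum_ib_ig_i$ has $\Pi g=\Pi x$ and $|(I-\Pi)g|^2\le CJ|\Omega^{-1/2}\Pi x|^2$. This proves (\ref{cancel}).

\emph{Step 4: $W_d$ contains good weights.}
For fixed $u$ and $w$, the assumptions and the Cauchy--Schwarz inequality give
\[
E\{u^T(\hat c-c)\}^2\le CN(u)^2/n,\qquad E\{u^T(\hat A_k-A)w\}^2\le CN(u)^2N(w)^2/n .
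\]
Let $u$ run over an orthonormal basis of $S^\perp$, and over $\Omega^{-1/2}$ times an orthonormal basis of $S$. All these vectors have $N(u)=1$, so
\begin{equation}\label{noise}
E|\hat c-c|_*^2\le C\eta^2,\qquad E|(\hat A_k-A)w|_*^2\le C\eta^2N(w)^2 .
\end{equation}

We construct vectors $\hat u_k=u_k+z_k\in W_k$ with $z_k\in S^\perp$, each depending only on $F_0,\ldots,F_k$ and $g_1,\ldots,g_d$. Apply (\ref{cancel}) to $x=\hat c-c$, and put $\hat u_0=\hat c-g$. By (\ref{noise}) and Markov's inequality, $|z_0|^2\le C\eta^2$ is likely. Given $\hat u_{k-1}$, the space $W_k$ contains
\[
\frac{(\theta_kI-\hat A_k)\hat u_{k-1}}{\theta_k+\lambda}
=u_k+\frac{\theta_k}{\theta_k+\lambda}z_{k-1}+x_k,
\qquad x_k=-\frac{(\hat A_k-A)\hat u_{k-1}}{\theta_k+\lambda}.
\]
The matrix $\hat A_k$ is independent of $\hat u_{k-1}$. By (\ref{ubound}), (\ref{perp}) and (\ref{noise}), it is likely that $|x_k|_*^2\le C\eta^2(\lambda+|z_{k-1}|^2)/\lambda^2$. Subtract the vector $g$ that (\ref{cancel}) assigns to $x_k$. This gives $\hat u_k$, with
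\[
\lambda+|z_k|^2\le C(1+\eta^2/\lambda^2)(\lambda+|z_{k-1}|^2).
\]

Let $\tilde w\in W_d$ be the right side of (\ref{newton}) with $\hat u_k$ in place of $u_k$. Then $\tilde w-w^*\in S^\perp$, and the coefficients in (\ref{newton}) are at most one. By (\ref{target}) and (\ref{perp}),
\[
\frac{-Q(\tilde w,\lambda)}{N(\tilde w)^2+\lambda^2}\ge\frac{h^2\Psi(\lambda)}{C},
\qquad\Psi(\lambda)=\frac{\lambda}{(\lambda+\eta^2)(1+\eta^2/\lambda^2)^q}.
\]
The function $\Psi$ is increasing and $\lambda\ge\rho_q=\eta\tau$. Moreover, (\ref{tau}) gives
\[
\rho_q\Psi(\rho_q)\ge2^{-q-1}\min(\eta\tau^{2q+1},\tau^{2q+2})\ge2^{-q-1}\sigma .
\]
Since $h^2\ge K\rho_q$, we conclude that
\begin{equation}\label{good}
Q(\tilde w,\lambda)\le-C^{-1}K\sigma\{N(\tilde w)^2+\lambda^2\}.
\end{equation}

\emph{Step 5: the chosen weights are good.}
Condition on $W_d$, whose dimension is at most $C$. For $x=(w,t)$, write $M(x)=N(w)^2+t^2$, $\ell=w^TH-ty$ and $\ell'=w^TH'-ty$. The assumptions give
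\[
E(\ell^4)=E(\ell'^4)\le4\kappa^2M(x)^2,\qquad|E(\ell\ell')-Q(x)|\le\kappa n^{-1/2}M(x).
\]
Apply Chebyshev's inequality to the entries of the two empirical quadratic forms in (\ref{tune}), in an $M$-orthonormal basis of $W_d\times\R$. It is likely that each form differs from its expectation by at most $Cn^{-1/2}M(x)$, simultaneously for all $x\in W_d\times\R$.

By (\ref{basic}), the form in the constraint then lies between $M(x)/2$ and $(\kappa+2)M(x)$. Compare the minimizer $\hat x=(\hat w,\hat t)$ with the feasible multiple of $(\tilde w,\lambda)$, and use (\ref{good}) and $n^{-1/2}\le\sigma$. For $K$ large enough, a new individual has, at $x=\hat x$,
\[
M(\hat x)\le2,\qquad E(\ell\ell')\le-C^{-1}K\sigma .
\]

\emph{Step 6: the testing fold.}
Condition on the training folds. Let $f$ and $f'$ be $\sigma^{1/2}\ell$ and $\sigma^{1/2}\ell'$ clipped to $[-1/2,1/2]$. Clipping occurs only if $4\sigma(\ell^2+\ell'^2)>1$, so
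\[
|ff'-\sigma\ell\ell'|\le4\sigma^2|\ell\ell'|(\ell^2+\ell'^2).
\]
It follows that $E(ff')\le-(K/C-C)\sigma^2$ and $E(ff')^2\le C\sigma^2$.

For $|u|\le1/4$ we have $\log(1-u)\ge-u-u^2$ and $|\log(1-u)|\le2|u|$. The testing fold has at least $n/C$ members and $n\sigma^2=L$. Thus $\log T_d$ has mean at least $(K/C-C)L$ and variance at most $CL$. For $K$ large enough, Chebyshev's inequality makes $T_d\ge2^{d+1}/\alpha$ likely.

Altogether, each $T_{d,s}$ is at least $2^{d+1}/\alpha$ with probability at least $1-\delta/2$. By Markov's inequality, with probability at least $1-\delta$ this holds for at least half of the $m$ repetitions. In that case $T\ge1/\alpha$. \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm3}}

Put $r=q+1$. We work along an arbitrary sequence with $n,J\to\infty$ and $1\le L\le\min(n,J)^{1/2}$, and with positive numbers
\begin{equation}\label{small}
\theta=o(\min\{1,\eta\tau\}).
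\end{equation}
In particular $\theta=o(1)$ and $\theta=o(\eta)$. The lemmas below are unaffected if $n$ and $J$ are reduced by bounded amounts.

The proof removes one individual and one direction at a time, as in the Householder reduction of Gaussian matrices \citep{Dumitriu2002}. Each removal reveals two squared lengths, which carry little information about the hypothesis. After a bounded number of removals, only noise remains.

\subsubsection*{Comparison of distributions}

For $x\ge0$, let $D_x(P,P')=\sup_{0\le\phi\le1}(E_P\phi-e^xE_{P'}\phi)$. For sequences of distributions, write $P\lhd P'$ if $D_{\varepsilon L}(P,P')\to0$ for every $\varepsilon>0$. This relation is preserved when the same randomized map is applied to both sides. It holds if $\log(dP/dP')=o(L)$ in $P$-probability, because $D_x(P,P')\le P\{\log(dP/dP')>x\}$.

Suppose that $P_a$, for $a=0,1$, first draws $\omega$ from $\pi_a$ and then draws from a kernel $R_a(\omega)$. For any set $\mathcal G$,
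\begin{equation}\label{compose}
D_{x+x'}(P_1,P_0)\le D_x(\pi_1,\pi_0)+\pi_1(\mathcal G^c)+\sup_{\omega\in\mathcal G}D_{x'}\{R_1(\omega),R_0(\omega)\}.
\end{equation}
Indeed, on $\mathcal G$ the mean $R_1(\omega)\phi$ is at most $\min\{1,e^{x'}R_0(\omega)\phi\}$ plus the supremum. Integrating this minimum and applying the definition of $D_x(\pi_1,\pi_0)$ gives (\ref{compose}).

\subsubsection*{A family of randomly rotated regressions}

Let $O$ be a uniformly distributed orthogonal $J\times J$ matrix. Let $\mathcal P_{n,J}(v,b,B)$ be the distribution, averaged over $O$, of $n$ pairs that are independent given $O$ and satisfy
\[
y_i\sim N(0,v),\qquad X_i\mid y_i\sim N(Ob\,y_i,\ I+OBO^T).
\]
Call two sequences $(v_a,b_a,B_a)$, $a=0,1$, \emph{matched} if $B_a$ is symmetric of rank at most $r$,
\[
\|B_a\|=O(\theta),\qquad|b_a|=o(\eta),\qquad v_a\to1,\qquad v_1-v_0=o(\sigma),
\]
and, for each fixed $j\ge0$,
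\[
b_1^TB_1^jb_1-b_0^TB_0^jb_0=o(\sigma\eta^{j+1}).
\]

For a unit vector $e$, put $\Pi_e=I-ee^T$ and define the \emph{reduction of $B$ along $e$} by
\begin{equation}\label{reduce}
v'=1+e^TBe,\qquad b'=\Pi_eBe/v',\qquad B'=\Pi_eB\Pi_e-v'b'b'^T .
\end{equation}
If $X\sim N(0,I+B)$, then $e^TX\sim N(0,v')$. Given $e^TX$, the vector $\Pi_eX$ has distribution $N(b'e^TX,\,I+B')$ on $e^\perp$.

\begin{lemma}\label{lem1}
For $a=0,1$, let $B_a$ be symmetric of rank at most $r$ with $\|B_a\|=O(\theta)$, and let $e_{(a)}$ be a unit vector. Put $\mu_{a,j}=e_{(a)}^TB_a^je_{(a)}$. If $\mu_{1,j}-\mu_{0,j}=o(\sigma\eta^{j-1})$ for each fixed $j\ge1$, then the reductions of $B_a$ along $e_{(a)}$ are matched.
\end{lemma}

\begin{proof}
We have $B'=\Pi_eB(I-ee^TB/v')\Pi_e$, so its rank is at most $r$. The bounds $\|B'\|=O(\theta)$ and $|b'|=O(\theta)=o(\eta)$, and the conditions on $v'$, follow directly from (\ref{reduce}).

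Substitute $\Pi_e=I-ee^T$ into $b'^TB'^jb'$. The result is a fixed finite sum of terms
\[
\pm(1+\mu_1)^{-k}\mu_{i_1}\cdots\mu_{i_l},\qquad 1\le i_1,\ldots,i_l\le j+2,\qquad i_1+\cdots+i_l\ge j+2 .
\]
The bounds on the indices hold because each of the $j+2$ factors $b'^T,B',\ldots,B',b'$ supplies at least one copy of $B$, and supplies at most one copy to any single expression $e^TB^ie$.

Change the factors of such a term from $a=0$ to $a=1$ one at a time. Recall that $\mu_i=O(\theta^i)$ and that $\theta\le\min(1,\eta)$ eventually. Changing a factor $\mu_i$ costs $O(\theta^{j+2-i})\,o(\sigma\eta^{i-1})$. Changing $(1+\mu_1)^{-k}$ costs $O(\theta^{j+2})\,o(\sigma)$. Both are $o(\sigma\eta^{j+1})$.
\end{proof}

\begin{lemma}\label{lem2}
Let $|\mu|^2=o(J^{1/2})$, and let $B$ be symmetric of rank at most $r$ with $\|B\|=O(\theta)$. Given $O$, let $X_1,\ldots,X_n$ be independent and normal with covariance $I+OBO^T$, where $X_1$ has mean $O\mu$ and the others have mean zero. Averaged over $O$, their distribution is within total variation distance $o(1)$ of $N(0,I)^{\otimes n}$.
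\end{lemma}

\begin{proof}
Replacing the covariance of $X_1$ by $I$ costs $O(\theta)=o(1)$ in total variation, by Pinsker's inequality. After this change, Gaussian integration shows that the likelihood ratio with respect to $N(0,I)^{\otimes n}$ has second moment
\[
E\big\{\exp(\mu^TO\mu)\det(I-BOBO^T)^{-(n-1)/2}\big\}.
\]
Let $O_r$ be the compression of $O$ to an $(r+1)$-dimensional space containing $\mu$ and $\col(B)$, and put $Z=J^{1/2}\|O_r\|$. The matrix $BOBO^T$ has at most $r$ nonzero eigenvalues, each of modulus at most $\|B\|^2\|O_r\|^2\le1/2$. The second moment is therefore at most
\[
E\exp\big(J^{-1/2}|\mu|^2Z+r\|B\|^2\eta^{-2}Z^2\big)=E\exp\{o(1)Z+o(1)Z^2\}.
\]
Each entry of $J^{1/2}O$ has even moments no larger than those of a standard normal variable. By H\"older's inequality, $E\exp(Z^2/C)\le C$ for a constant $C$ depending only on $r$. The second moment thus tends to one, which proves the lemma.
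\end{proof}

\begin{lemma}\label{lem3}
Let $(v_a,b_a,B_a)$ be matched. Suppose that for some fixed integer $k\ge0$,
\begin{equation}\label{decay}
|b_a|^2(\theta/\eta)^{2k}=o(J^{1/2}/n)\qquad(a=0,1).
\end{equation}
Then $\mathcal P_{n,J}(v_1,b_1,B_1)\lhd\mathcal P_{n,J}(v_0,b_0,B_0)$.
\end{lemma}

\begin{proof}
Both distributions are invariant under rotations of the $n$ rows of the data matrix. We may therefore replace $(y_1,\ldots,y_n)$ by $(s^{1/2},0,\ldots,0)$, where $s\sim v_a\chi^2_n$. Before $O$ is applied, the first row of $X$ is then $x\sim N(s^{1/2}b_a,I+B_a)$, and the other rows are independent $N(0,I+B_a)$ vectors. Under $a=1$, the log likelihood ratio of $s$ is
\begin{equation}\label{scale}
O\{n(v_1-v_0)^2\}+O_P(n^{1/2}|v_1-v_0|)=o_P(L).
\end{equation}

We use induction on $k$. Let $k=0$. Uniformly over $s\le2n$, Lemma~\ref{lem2} shows that the two conditional distributions given $s$ are within $o(1)$ of each other in total variation. The claim follows from (\ref{scale}) and (\ref{compose}) with $x'=0$.

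Now let $k\ge1$. We first describe the reduction. Put $u=|x|^2$ and $e=x/|x|$. Write each of the other $n-1$ rows as its component along $e$ and its projection onto $e^\perp$, and identify $e^\perp$ with $\R^{J-1}$ by a uniformly random isometry. Given $s$ and $x$, this reduced sample has distribution $\mathcal P_{n-1,J-1}(v_a',b_a',B_a')$, with parameters given by (\ref{reduce}).

The original distribution is recovered from $s$, $u$ and the reduced sample by placing $x$ on the first axis and applying independent uniform rotations to rows and columns. This map does not depend on $a$. It is therefore enough to compare these three objects, together with any auxiliary variable.

Rotating the parameters does not change $\mathcal P_{n,J}$. We may thus assume that $b_a$ and $\col(B_a)$ lie in the span of the first $r+1$ coordinates for both values of $a$. Those coordinates of $x$ form the vector
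\[
\xi_a=s^{1/2}b_a+(I+B_a)^{1/2}\zeta,\qquad\zeta\sim N(0,I_{r+1}).
\]
Moreover $u=|\xi_a|^2+V$, where $V\sim\chi^2_\nu$ is independent of $(s,\zeta)$ and $\nu=J-r-1$. Take $\omega=(s,\zeta,u)$ as the first stage in (\ref{compose}). It determines the reduced parameters up to rotation. For a fixed $M$, let
\[
\mathcal G=\{s\le2n,\ |\zeta|\le M,\ u\ge J/2\}.
\]
Then $\pi_1(\mathcal G^c)\to pr(|\zeta|>M)$. Uniformly on $\mathcal G$, we have $|\xi_a|^2=o(J)$ and, for each fixed $j\ge0$,
\[
\xi_a^TB_a^j\xi_a=s\,b_a^TB_a^jb_a+O\{\theta^j(n^{1/2}|b_a|+1)\}=s\,b_a^TB_a^jb_a+o(\eta^jJ^{1/2}).
\]
Since $n\sigma\eta=(JL)^{1/2}$ and the parameters are matched,
\begin{equation}\label{xi}
\xi_1^TB_1^j\xi_1-\xi_0^TB_0^j\xi_0=o\{(JL)^{1/2}\eta^j\}.
\end{equation}

\emph{First stage.} By (\ref{xi}) with $j=0$, the shift $\Delta=|\xi_1|^2-|\xi_0|^2$ is $o_P\{(JL)^{1/2}\}$, and so is $o_P(J)$. Under $a=1$, the conditional log likelihood ratio of $u$ is
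\[
\Delta/2-(\nu/2-1)\log(1+\Delta/V)=O_P(J^{-1/2}|\Delta|+\Delta^2/J)=o_P(L).
\]
The distribution of $\zeta$ does not depend on $a$. With (\ref{scale}), this gives $\pi_1\lhd\pi_0$.

\emph{Second stage.} Take any sequence $\omega\in\mathcal G$. For $j\ge1$ we have $\mu_{a,j}=\xi_a^TB_a^j\xi_a/u$. Hence (\ref{xi}) gives
\[
\mu_{1,j}-\mu_{0,j}=o\{(L/J)^{1/2}\eta^j\}=o(\sigma\eta^{j-1}).
\]
By Lemma~\ref{lem1}, the reduced parameters are matched. Furthermore,
\[
|b_a'|^2=O(\mu_{a,2})=O\{\theta^2(n|b_a|^2+1)/J\}=O\{(\theta/\eta)^2|b_a|^2\}+o(1/n).
\]
They therefore satisfy (\ref{decay}) with $k-1$ in place of $k$. The induction hypothesis applies along every sequence in $\mathcal G$, so the supremum in (\ref{compose}) tends to zero when $x'=\varepsilon L$. Letting $M\to\infty$ completes the proof.
\end{proof}

\subsubsection*{The two hypotheses}

Let $e_1,\ldots,e_J$ be the standard basis, and define
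\[
c=(\theta/r)^{1/2}e_1,\qquad
A_1=\theta\sum_{l=1}^{r-1}(e_l-e_{l+1})(e_l-e_{l+1})^T,\qquad
A_0=A_1+\theta e_re_r^T .
\]
Let $P_a$ be the centred Gaussian distribution with $E(y^2)=1$ and
\[
E(Hy)=E(H'y)=c,\qquad E(HH'^T)=A_a,\qquad E(HH^T)=E(H'H'^T)=I+A_a .
\]
Both can be written as $H=U+Z$ and $H'=U+Z'$, where $U\sim N(0,A_a)$ and $Z,Z'\sim N(0,I)$ are independent.

For $a=0$, the Cauchy--Schwarz inequality gives $w_1^2\le r\{\sum_{l<r}(w_l-w_{l+1})^2+w_r^2\}$, that is, $cc^T\preceq A_0$. We can thus choose $(U,y)$ jointly normal with $E(Uy)=c$, independently of $(Z,Z')$. Hence $P_0$ satisfies $H_0$, with $r=q+1$ latent coordinates.

For $a=1$, take $y=c^T(Z+Z')+\epsilon$, with independent normal noise of variance $1-2|c|^2$. This is the linear model of Section~\ref{classical} with $\beta=c$. The matrix $A_1$ has rank $q$, and $c_0$ is the projection of $c$ onto $e_1+\cdots+e_r$. Hence $P_1\in\mathcal A_q(\theta/r^2)$.

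These properties also hold for the distributions $P_{a,O}$ of $(OH,OH',y)$. Let $\bar P_a$ be the average of $P_{a,O}^{\otimes n}$ over $O$. We claim that
\begin{equation}\label{main}
\bar P_1\lhd\bar P_0 .
\end{equation}

The vectors $(H_i-H_i')/\sqrt2$ are standard normal and independent of everything else, so they can be discarded. The pairs $\{y_i,(H_i+H_i')/\sqrt2\}$ have distribution $\mathcal P_{n,J}(1,b,B_a)$, where $b=\sqrt2\,c$ and $B_a=2(A_a-cc^T)$. The matrices $B_0$ and $B_1$ are tridiagonal and differ only in entry $(r,r)$. A walk from index $1$ back to index $1$ that uses this entry has at least $2q+1$ steps. Therefore
\begin{equation}\label{walk}
e_1^T(B_1^j-B_0^j)e_1=0\quad(j\le2q),\qquad e_1^T(B_1^j-B_0^j)e_1=O(\theta^j)\quad(j\ge2q+1).
\end{equation}
Also $\tau^{4q+4}\le L/\min(n,J)\le1/L$, so $\tau^{2q+2}\le L^{-1/2}$. We consider the two cases of equality in (\ref{tau}).

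\emph{Case 1: $\tau^{2q+2}=\sigma$.} Here (\ref{tau}) gives $\tau\le\eta$, so $|b|^2=O(\theta)=o(\eta^2)$. By (\ref{walk}) and (\ref{small}), the difference $b^T(B_1^j-B_0^j)b$ vanishes for $j\le2q$, and for larger $j$ it is
\[
O(\theta^{j+1})=o(\eta^{j+1}\tau^{2q+2})=o(\sigma\eta^{j+1}).
\]
The parameters are thus matched. With $k=2q+2$,
\[
|b|^2(\theta/\eta)^{2k}=o(\eta\tau^{4q+4})=o(\eta\sigma L^{-1/2})=o(J^{1/2}/n).
\]
Lemma~\ref{lem3} gives (\ref{main}).

\emph{Case 2: $\eta\tau^{2q+1}=\sigma$.} Reveal $Oe_1$, which has the same distribution under both hypotheses. This reveals $Ob$. The residuals $(H_i+H_i')/\sqrt2-Ob\,y_i$ have covariance $I+OB_aO^T$ given $O$, and are independent of the traits, which can now be discarded. Split each residual into its component along $Oe_1$ and the remainder. Given $Oe_1$, the result has distribution $\mathcal P_{n,J-1}(v_a',b_a',B_a')$, where the parameters are the reduction of $B_a$ along $e_1$.

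By (\ref{walk}), $e_1^T(B_1^j-B_0^j)e_1=o(\eta^j\tau^{2q+1})=o(\sigma\eta^{j-1})$ for every $j\ge1$. Lemma~\ref{lem1} shows that the parameters are matched. With $k=2q+2$,
\[
|b_a'|^2(\theta/\eta)^{2k}=o(\eta^2\tau^{4q+3})=o(\eta\sigma L^{-1/2})=o(J^{1/2}/n).
\]
Lemma~\ref{lem3} again gives (\ref{main}).

Let $\phi$ be a test with level $\alpha$ at every $P_{0,O}$. For each $\varepsilon\in(0,1)$, (\ref{main}) gives $E_{\bar P_1}\phi\le\alpha^{1-\varepsilon}+o(1)\le\alpha+\varepsilon+o(1)$. Thus
\begin{equation}\label{power}
E_{\bar P_1}\phi\le\alpha+o(1).
\end{equation}

\subsubsection*{Binary alleles and a binary trait}

Replace $y$ and every coordinate of $H$ and $H'$ by its sign. The null distributions still satisfy $H_0$, with independent variants given $U$. A test based on the signs is also a test based on the Gaussian data, so (\ref{power}) still holds. It remains to check that the transformed alternatives belong to the class.

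Write $A=OA_1O^T$, and now write $c$ for the rotated covariance vector. Let $p_j=\sum_{l\le r}O_{jl}^2$. Then $A_{jj}\le4\theta p_j$ and $c_j^2\le\theta p_j$. Since $E(\sum_jp_j^3)=O(J^{-2})$, the event $\sum_jp_j^3\le1/J$ has probability tending to one. Fix $O$ in this event.

Put $\Gamma=\mathrm{diag}\{(1+A_{jj})^{-1/2}\}$ and $\tilde A=(2/\pi)\Gamma A\Gamma$, a matrix of rank $q$. Centred normal variables with correlation $x$ have signs with correlation $(2/\pi)\arcsin x$, and $|\arcsin x-x|\le|x|^3$. Since $A_{jl}^2\le A_{jj}A_{ll}$, the transformed matrix $E(HH'^T)$ differs from $\tilde A$, in Frobenius norm, by at most
\[
\sum_jA_{jj}^3=O(\theta^3/J)=o(\eta/J)=o(n^{-1/2}).
\]
This verifies Assumption~\ref{asm1}.

Similarly, the transformed vector $E(Hy)$ differs from $(2/\pi)\Gamma c$ by a vector of squared length $O(\theta^3)$. We have $\col(\tilde A)=\Gamma\col(A)$ and $\|\Gamma-I\|\to0$. The transformed signal is therefore at least $\{4/\pi^2-o(1)\}\theta/r^2$, which eventually exceeds $\theta/(3r^2)$.

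Given $U$, the signs of the coordinates of $H$ are independent, and their mean vector has length at most $|U|$. After centring, each has variance at most $1$ and fourth moment at most $4$. Also $E|U|^4\le3(\mathrm{tr}A)^2=o(1)$. By Minkowski's inequality, $E\{w^T\mathrm{sign}(H)\}^4\le\{4+o(1)\}|w|^4$. This verifies Assumption~\ref{asm2} with $\kappa=3$. Hence, with probability tending to one over $O$, the transformed alternative lies in $\mathcal A_q\{\theta/(3r^2)\}$.

\subsubsection*{Conclusion}

It suffices to treat $\kappa=3$. Suppose that Theorem~\ref{thm3} fails for some $\delta$, in either its Gaussian or its binary form. Then for each integer $i$ there are $n,J\ge i$, an admissible $L$, and a test of level $\alpha$ whose power exceeds $\alpha+\delta$ at every distribution of that form in $\mathcal A_q(\min\{1,\rho_q\}/i)$. Take $\theta=3r^2\min\{1,\rho_q\}/i$, which satisfies (\ref{small}). The average power over $O$ is then at least $\alpha+\delta-o(1)$. This contradicts (\ref{power}). \qed

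\end{document}
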